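# One Matrix Equation Decides Finite Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ID-ME of Lee and Bareinboim (2021) combines c-factorization with matrix equations to identify causal effects from studies that record different variables. It is sound, but it takes exponential time and its failures are inconclusive. We prove a dichotomy for every causal diagram and every collection of marginal observational and experimental distributions. A 0/1 matrix $\mathbf M$ is read off the diagram in polynomial time. If $\mathbf M\lambda=\mathbf 1$ has a real solution, the data leave only finitely many values for the effect, each a critical value of an explicit polynomial. Otherwise, there are strictly positive models that share the same data and whose effects fill an interval. This gives a sound and complete polynomial-time algorithm for identification up to finitely many values. It accepts every identifiable effect, and each of its failures proves non-identifiability. We also show that "finitely many" cannot be replaced by "one".

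## 1 Introduction

Evidence about a causal effect $P_x(y)$ is often spread over several studies, each intervening on some variables and recording only some of the others. Two lines of work ask what such studies determine when the causal diagram $\mathcal G$ is known.

The first splits the effect into c-factors and recovers each from one study [17]. This is complete when studies record every variable they do not intervene on [5, 6, 12, 16], and for ancestral marginals [9]. For general marginals, GID-PO [10], mID [9] and do-search [18] give sufficient conditions.

The second solves matrix equations, originally for proxy variables under rank assumptions [8, 13]. Lee and Bareinboim [11] add a pseudoinverse *intermediary criterion*, which needs no rank assumption, and merge the two lines in ID-ME. Their Theorems 4 and 5 state that ID-ME is sound and strictly subsumes its predecessors. They suggest that its exponential running time is inherent. Kivva, Novik and Kiyavash [7] have since proved that do-calculus is incomplete for general marginals, and they report the identification problem as open.

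Studies can also constrain an effect in a nonlinear way. Consider

$$X\to V_1\to V_2\to V_3\to Y,\qquad V_1\to Y, \tag{1}$$

with studies $P(X,V_1,V_3)$, $P_{v_2}(V_1,Y)$ and $P_{v_3}(X,V_2,Y)$. Fix $x,y$ and put

$$\mathbf J_{v_2,v_1}=P(v_1,v_2|x),\qquad \mathbf L_{v_3,v_2}=P(v_3|v_2),\qquad \mathbf F_{v_1,v_3}=P(y|v_1,v_3).$$

The three studies reveal $\mathbf{LJ}$, $\mathbf{FL}$ and $\mathbf{JF}$, respectively. Moreover,

$$P_x(y)=\operatorname{tr}(\mathbf{LJF}),\qquad (\mathbf{LJF})^2=(\mathbf{LJ})(\mathbf{FL})(\mathbf{JF}).$$

So the effect is a sum of square roots of known eigenvalues, and it has finitely many possible values.

We determine exactly when the data leave finitely many values. Our contributions are the following.

1. We reduce the available studies to a 0/1 matrix $\mathbf M$ of polynomial size.
2. We show that every solution of $\mathbf M\lambda=\mathbf 1$ confines the effect to the critical values of a polynomial built from the data. Factorization corresponds to 0/1 solutions, the intermediary criterion to $(1,-1,1)$, and example (1) to a half-integral solution.
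3. We prove the converse. The resulting algorithm is complete, runs in polynomial time, and strictly subsumes the part of ID-ME that makes no rank assumptions.

Completeness here refers to identification up to finitely many values. Whether the value is unique is decided only in the cases of Corollary 1. Conditional inputs and rank assumptions are covered to the extent stated in Sec. 6.

The notion itself is classical. It is a form of local identification [15], usually tested by a Jacobian at fixed domain sizes, and causal effects with two possible values appear in [1]. Our criterion is graphical and holds for all finite domains, with no genericity assumption.

## 2 Preliminaries

We use structural causal models [14] compatible with an acyclic diagram $\mathcal G$ that has directed and bidirected edges. The $n$ endogenous variables $\mathbf V$ have finite domains. Exogenous variables are unrestricted. We write $\mathcal G[D]$ for an induced subgraph and $\sum_D$ for summation over the values of $D$. A vertex counts as its own ancestor.

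The input $\mathbb D$ consists of $m$ *studies*. Study $i$ provides $P_{z_i}(W_i)$ for all values $z_i$ of $Z_i$, where $Z_i$ may be empty. Its unrecorded variables are $H_i=\mathbf V\setminus(Z_i\cup W_i)$. The given distributions are assumed strictly positive.

**Definition 1.** Let $X,Y\subseteq\mathbf V$ be disjoint, with $Y\neq\emptyset$. The *identified set* consists of the values of $P_x(y)$ over all models with given endogenous domains and given distributions $\mathbb D$. The effect is *identifiable* if this set is a singleton for all finite domains, all positive data generated by a model, and all $x,y$. It is *finitely identifiable* if the set is always finite.

For $D\subseteq\mathbf V$, let $Q[D]=P_{\mathbf v\setminus d}(d)$. A *c-component* is a component under bidirected edges. We use three facts of Tian and Pearl [17].

- $Q[D]$ depends only on $D$ and its parents.
- If $D'$ is closed under ancestors in $\mathcal G[D]$, then $Q[D']=\sum_{D\setminus D'}Q[D]$.
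- $Q[D]$ is the product of $Q[C]$ over the c-components $C$ of $\mathcal G[D]$.

Throughout, $S$ is the set of ancestors of $Y$ in $\mathcal G[\mathbf V\setminus X]$, and $C_1,\dots,C_r$ are the c-components of $\mathcal G[S]$. All parents of $S$ lie in $S\cup X$, and

$$P_x(y)=\sum_{S\setminus Y}\ \prod_{\ell=1}^r Q[C_\ell]. \tag{2}$$

## 3 Characterization of Available Factors

ID-ME enumerates the c-factors of exponentially many latent projections. In this section we single out at most $r$ factors per study. Sec. 5 will show that no others are needed.

**Pieces.** A *query edge* is an edge of $\mathcal G[S]$ or a directed edge from $X$ into $S$. A *link* of study $i$ is a bidirected edge, or a directed edge whose tail is in $H_i$.

Form the graph on $S\cup X$ whose edges are the query edges that are links of study $i$. A *piece* of study $i$ is a connected component of this graph that avoids

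$$X\cup Z_i\cup(Y\cap H_i).$$

Write $T_i[D]=\sum_{D\cap H_i}Q[D]$. For a piece, this quantity can be substituted into (2).

**Lemma 1.** *A piece $A$ of study $i$ is a union of sets $C_\ell$. The set $A\cap H_i$ lies in $S\setminus Y$ and has no child in $S\setminus A$. Hence, for any real tables $\theta_\ell$ indexed by the values of $C_\ell$ and its parents,*

$$\sum_{S\setminus Y}Q[A]\prod_{C_\ell\not\subseteq A}\theta_\ell=\sum_{S\setminus(Y\cup(A\cap H_i))}T_i[A]\prod_{C_\ell\not\subseteq A}\theta_\ell. \tag{3}$$

*Proof.* Bidirected edges of $\mathcal G[S]$, and directed edges from $A\cap H_i$ into $S$, are both query edges and links. None of them can leave $A$. Also, $A$ avoids $Y\cap H_i$. Thus the variables $A\cap H_i$ are summed on the left of (3) and occur only in $Q[A]$. ∎

**Tiles.** A piece may be confounded with other variables in its study. To detect this, we run the recursion of [17] with links in place of bidirected edges. Start with $D=\mathbf V\setminus Z_i$ and repeat two steps until $D$ is stable:

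1. Replace $D$ by the ancestors of $A$ in $\mathcal G[D]$.
2. Replace $D$ by the component containing $A$ under the links in $\mathcal G[D]$.

The final set is the *hull* of $A$. It is connected by links, and each of its vertices is an ancestor of $A$ within it. A *tile* is a piece that equals its hull.

**Lemma 2.** *If $A$ is a tile of study $i$, then $T_i[A]$ is computable from that study by sums, products and ratios.*

*Proof.* We show that $T_i[D]$ stays computable and positive. Initially it is $P_{z_i}(W_i)$. If $D'$ is closed under ancestors in $\mathcal G[D]$, then $T_i[D']$ is the sum of $T_i[D]$ over $(D\setminus D')\setminus H_i$. This handles step 1.

For step 2, fix a topological order, and let $D_{\le V}$ and $D_{<V}$ denote initial segments of $D$. They are closed under ancestors in $\mathcal G[D]$, so their factors are computable and positive. Each link component $E$ of $D$ is a union of c-components of $\mathcal G[D]$, and it contains all children in $D$ of $E\cap H_i$. Therefore $T_i[D_{\le V}]=\prod_E T_i[E\cap D_{\le V}]$. Telescoping gives

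$$T_i[E]=\prod_{V\in E}\frac{T_i[D_{\le V}]}{T_i[D_{<V}]}.\qquad ∎$$

**The Tile Equation.** List the tiles of all studies as $A_1,A_2,\dots$. Set $\mathbf M_{\ell j}=1$ if $C_\ell\subseteq A_j$, and $\mathbf M_{\ell j}=0$ otherwise. Our criterion is that

$$\mathbf M\lambda=\mathbf 1 \tag{4}$$

has a real solution. If there are no tiles, there is no solution. Weights may be negative or fractional.

In example (1), the tiles are $\{V_1\}$, $\{V_2,V_3\}$, $\{V_3,Y\}$ and $\{V_1,V_2,Y\}$. Giving each the weight $1/2$ solves (4).

## 4 A Generalized Intermediary Criterion

We start with the example in Proposition 1 of [11]. The diagram is $X\to V_1\to V_2\to Y$, and the studies are $P(X,V_2)$, $P(V_1,V_2)$ and $P(V_1,Y)$. The tiles $\{V_1,V_2\}$, $\{V_2\}$, $\{V_2,Y\}$ solve (4) with weights $1,-1,1$.

Replace the unknown mechanisms of $Y$ and $V_1$ by a free row vector $\mathbf u$ and a free column vector $\mathbf w$. Substituting each tile into (2) and adding with these weights gives

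$$\Phi(\mathbf u,\mathbf w)=\mathbf u\,\mathbf P(V_2|x)-\mathbf u\,\mathbf P(V_2|V_1)\,\mathbf w+\mathbf P(y|V_1)\,\mathbf w.$$

The gradient vanishes when $\mathbf P(V_2|V_1)\mathbf w=\mathbf P(V_2|x)$ and $\mathbf u\mathbf P(V_2|V_1)=\mathbf P(y|V_1)$. At every such point,

$$\Phi=\mathbf P(y|V_1)\,\mathbf P(V_2|V_1)^\dagger\,\mathbf P(V_2|x),$$

which is the pseudoinverse formula of [11].

The construction extends to any solution of (4). Fix $x,y$, and regard the $p$ entries of the tables $\theta=(\theta_1,\dots,\theta_r)$ as free variables. Let $f(\theta)=\sum_{S\setminus Y}\prod_\ell\theta_\ell$, and let $f_j(\theta)$ be the right side of (3) for the tile $A_j$. Define

$$\Phi(\theta)=f(\theta)+\sum_j\lambda_j\big(f_j(\theta)-f(\theta)\big). \tag{5}$$

This polynomial has degree at most $r$. By Lemma 2, its coefficients are determined by the data. Its form, a plug-in value with a correction that cancels first-order errors, is borrowed from orthogonal estimation [2].

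**Theorem 1** (Critical Value Criterion). *Suppose $\mathbf M\lambda=\mathbf 1$. Take any model that generates the data, and let $q=(Q[C_1],\dots,Q[C_r])$.*

*(i) $\Phi(q)=P_x(y)$ and $\nabla\Phi(q)=0$.*

*(ii) The identified set has at most $r^p$ elements.*

*(iii) If $|\theta_\ell-q_\ell|\le\delta q_\ell$ entrywise for all $\ell$, then*

$$|\Phi(\theta)-P_x(y)|\le(1+\|\lambda\|_1)\big((1+\delta)^r-1-r\delta\big).$$

*Proof.* Write $\theta=q+\Delta$. For $I\subseteq\{1,\dots,r\}$, let $a_I$ be $f$ evaluated with $\Delta_\ell$ in the positions $\ell\in I$ and $q_\ell$ elsewhere. By multilinearity, $f(\theta)=\sum_I a_I$.

Say that $A_j$ *meets* $I$ if it contains $C_\ell$ for some $\ell\in I$. By (3), $f_j(\theta)$ is the sum of $a_I$ over the sets $I$ that $A_j$ does not meet. Hence

$$\Phi(\theta)=\sum_I\Big(1-\sum_{j:\,A_j\text{ meets }I}\lambda_j\Big)a_I.$$

The term for $I=\emptyset$ is $P_x(y)$. The terms with $|I|=1$ vanish by (4). All other terms have degree at least two in $\Delta$, which proves (i). Under the hypothesis of (iii), $|a_I|\le\delta^{|I|}P_x(y)\le\delta^{|I|}$. Summing over $|I|\ge2$ proves (iii).

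For (ii), we use Bézout's inequality [4]: the complex zero set of $p$ polynomials of degree at most $r$ has at most $r^p$ irreducible components. Apply it to $\nabla\Phi=0$. On each component, the smooth points form a connected dense manifold along which the derivative of $\Phi$ vanishes. So $\Phi$ is constant on each component and has at most $r^p$ critical values. All models that generate the data share the same $\Phi$, and by (i) their effects are among these values. ∎

The error bound in (iii) is of order $\delta^2$ and does not depend on the domain sizes. The number of values does depend on them.

**Proposition 1.** *In example (1), let $V_1,V_2,V_3$ each have $d\ge2$ states. The identified set has at most $2^{d-1}$ elements, and this bound is attained. For almost all parameters, it is a singleton given by a rational formula.*

*Proof.* Let $\mathbf\Gamma=\mathbf{LJF}$. It is entrywise positive, since $\mathbf{JF}$ is positive and $\mathbf L$ is nonnegative with no zero row. The known matrix $\mathbf\Gamma^2$ determines the Perron eigenvalue of $\mathbf\Gamma$, and determines the other $d-1$ eigenvalues up to sign. This gives the upper bound.

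To attain it, take orthonormal vectors $e_1,\dots,e_{d-1}$ orthogonal to $\mathbf 1$. For $\sigma\in\{\pm1\}^{d-1}$ and small $\varepsilon>0$, the matrix

$$\mathbf E_\sigma=\tfrac1d\mathbf 1\mathbf 1^\top+\varepsilon\sum_j\sigma_j2^{-j}e_je_j^\top$$

is positive, symmetric and stochastic. Let $X$ and $V_1$ be independent and uniform, and let $Y$ be binary. Use $\mathbf E_\sigma$ for each of $P(v_2|v_1)$, $P(v_3|v_2)$ and $P(Y{=}1|v_1,v_3)$. The three studies depend only on $\mathbf E_\sigma^2$, which is the same for all $\sigma$. The effects

$$P_x(Y{=}1)=\tfrac1d\operatorname{tr}\mathbf E_\sigma^3=\tfrac1d\Big(1+\varepsilon^3\sum_j\sigma_j8^{-j}\Big)$$

are all distinct.

Finally, let $\mathbf O$ and $\mathbf O'$ have the rows $\mathbf 1^\top\mathbf\Gamma^{2j}$ and $\mathbf 1^\top(\mathbf{JF})\mathbf\Gamma^{2j}$, respectively, for $0\le j<d$. Both matrices are known. Since $\mathbf 1^\top\mathbf L=\mathbf 1^\top$, we have $\mathbf O\mathbf\Gamma=\mathbf O'$. Thus $P_x(y)=\operatorname{tr}(\mathbf O^{-1}\mathbf O')$ whenever $\mathbf O$ is invertible.

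As a polynomial in $\mathbf\Gamma$, $\det\mathbf O$ is nonzero, because it is a Vandermonde determinant for diagonal $\mathbf\Gamma$. For invertible $\mathbf L$ and $\mathbf J$, varying $\mathbf F$ moves $\mathbf\Gamma$ over an open set. So $\det\mathbf O$ is also a nonzero polynomial in the parameters. ∎

## 5 Necessity of the Tile Equation

We now show that if (4) has no solution, the effect can move while the data stay fixed. The plan is to perturb each mechanism in $S$ and expand every distribution over the subsets of perturbed mechanisms. We arrange that only unions of tiles contribute to the studies. Parity constructions of this kind go back to the hedge argument [16], and perturbations around the uniform distribution are used in [3].

Represent each bidirected edge by its own uniformly distributed exogenous root. A *gadget* specifies:

- finite domains for all variables and roots, possibly singletons;
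- a strictly positive kernel $K_V$ for each $V\in\mathbf V$, given its parents and adjacent roots;
- a real function $N_V$ of the same arguments for each $V\in S$.

Let $\mathbb E$ average over the roots. For $B\subseteq S\setminus Z_i$ and $B\subseteq S$, respectively, define the functions

$$t_i(B)=\sum_{H_i}\mathbb E\Big[\prod_{V\in B}N_V\prod_{V\in\mathbf V\setminus(Z_i\cup B)}K_V\Big],\qquad t(B)=\sum_{S\setminus Y}\mathbb E\Big[\prod_{V\in B}N_V\prod_{V\in S\setminus B}K_V\Big].$$

To *put a sign on an edge* is to add a $\pm1$ coordinate to its tail if the edge is directed, or to its root if it is bidirected. Both endpoints can read the sign. It is summed out in $t_i$ exactly when the edge is a link of study $i$.

The first gadget removes every set that is not a union of pieces.

**Lemma 3** (Parity Gadget). *There is a gadget with $t(S)\not\equiv0$ such that each $N_V$ sums to zero over the values of $V$, and $t_i(B)\equiv0$ unless $B$ is a union of pieces of study $i$.*

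*Proof.* Put a sign on every query edge, and give each member of $Y$ one further private sign. Let all $K_V$ be uniform. For $V\in S$, let $\chi_V$ be the product of the signs on the edges at $V$ and its private sign, if any. Set $N_V=K_V\chi_V$.

Each $V\in S$ is in $Y$ or has a child in $S$. So $\chi_V$ contains a coordinate of $V$, and $N_V$ sums to zero.

In $\prod_{V\in B}\chi_V$, the signs of edges inside $B$ cancel. What remains are the signs of the query edges with exactly one end in $B$, and the private signs of $B\cap Y$. If any of these is summed out, then $t_i(B)\equiv0$. Otherwise, no query edge that is a link leaves $B$, and $B$ avoids $Y\cap H_i$. As $B$ also avoids $X\cup Z_i$, it is a union of pieces.

For $B=S$, the remaining signs are coordinates of $X$ and $Y$. These are not summed in $t(S)$, so $t(S)\not\equiv0$. ∎

The second gadget removes a piece that is not a tile, by cancelling its contribution against that of its hull.

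**Lemma 4** (Masking Gadget). *Let $A$ be a piece of study $i$ that is not a tile. There is a gadget with $t(S)>0$ and $t_i(B)\equiv0$ whenever $B\supseteq A$.*

*Proof.* Let $D$ be the hull of $A$, and let $R=D\setminus A\neq\emptyset$. Links refer to study $i$.

*Construction.* Put a sign on each edge of $\mathcal G[D]$ with at least one end in $R$. For $V\in D$, let $\chi_V$ be the product of these signs over the edges at $V$. Write $\chi_E=\prod_{V\in E}\chi_V$.

For $V\in R$, let $K_V$ be the uniform kernel times $1+\chi_V/2$. This is a positive kernel, because $V$ has a child in $D$ and therefore holds one of the signs in $\chi_V$. All other $K_V$ are uniform. For $V\in S\setminus A$, set $N_V=K_V$.

Next put a sign, called a *mode*, on each link of $\mathcal G[A]$. Fix $V_0\in A$. Let $c_{V_0}=-2^{|R|}$ and $c_V=1$ for the other $V\in A$. For $V\in A$, define

$$N_V=\mathbb 1[\text{all modes at }V\text{ are }{+1}]+c_V\chi_V\,\mathbb 1[\text{all modes at }V\text{ are }{-1}].$$

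Modes are held by roots or by members of $A\cap H_i\subseteq S\setminus Y$. So they are summed in both $t_i$ and $t$, and only these $N_V$ depend on them. Since $A$ is connected by links, only the two constant assignments of modes contribute. Summing them out turns $\prod_{V\in A}N_V$ into a positive multiple of

$$1-2^{|R|}\chi_A. \tag{6}$$

This also holds if $|A|=1$, when both indicators equal one.

*The study.* For $B\supseteq A$, the function $t_i(B)$ is a positive multiple of the average, over the signs on links, of

$$\big(1-2^{|R|}\chi_A\big)\prod_{V\in R}\big(1+\chi_V/2\big)=\sum_{R'\subseteq R}2^{-|R'|}\big(\chi_{R'}-2^{|R|}\chi_{A\cup R'}\big).$$

Let $E$ be $R'$ or $A\cup R'$. Every edge between $E$ and $D\setminus E$ has an end in $R$, and $\chi_E$ is the product of the signs on these edges. Unless $E$ is $\emptyset$ or $D$, one of them is a link, because $D$ is connected by links. In that case $\chi_E$ averages to zero. The two remaining terms are $\chi_\emptyset=1$ and $-\chi_D=-1$. Hence $t_i(B)\equiv0$.

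*The query.* Some link $e$ joins $A$ to $R$. Since $A$ is a piece, $e$ is not a query edge. So its end in $R$ lies outside $S$, and $e$ is not directed into $A$. Its sign is therefore held by a root or by a member of $A\cap H_i$, and it is summed in $t(S)$. No $K_V$ with $V\in S\setminus A$ depends on this sign. Averaging over it reduces (6) to $1$, which leaves a sum of positive terms. ∎

**Theorem 2.** *If (4) has no solution, there is a smooth family of models, with fixed finite domains and strictly positive kernels, along which every study is constant and some $P_x(y)$ is not.*

*Proof.* There is a vector orthogonal to all columns of $\mathbf M$ but not to $\mathbf 1$. Spread its $\ell$th entry evenly over $C_\ell$. This gives weights $\omega_V$ on $S$ whose sums satisfy $\omega(A)=0$ for every tile $A$, and $\omega(S)\ne0$.

Take the gadget of Lemma 3, and one gadget of Lemma 4 for each piece of each study that is not a tile. Form their product. That is, domains are Cartesian products, and $K_V$ and $N_V$ are products of the corresponding functions on separate coordinates. Then each $t_i(B)$ and $t(B)$ is likewise a product over the gadgets. Consequently:

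- every $N_V$ sums to zero over $V$;
- $t(S)\not\equiv0$;
- $t_i(B)\equiv0$ unless $B$ is a union of tiles of study $i$.

For $s\in[-1,1]$, give each $V\in S$ the kernel

$$K_V+\varepsilon e^{s\omega_V}N_V,$$

and keep $K_V$ elsewhere. These are positive kernels for all small $\varepsilon>0$. Expanding the truncated factorization gives

$$P^s_{z_i}(W_i)=\sum_{B\subseteq S\setminus Z_i}\varepsilon^{|B|}e^{s\omega(B)}t_i(B).$$

The tiles of one study are disjoint, so $\omega(B)=0$ in every nonzero term. Thus no study depends on $s$. For the effect,

$$\frac{d}{ds}P^s_x(y)\Big|_{s=0}=\sum_{B\subseteq S}\varepsilon^{|B|}\omega(B)\,t(B).$$

Choose $x,y$ at which $t(S)\neq0$. The right side is then a polynomial in $\varepsilon$ with nonzero leading coefficient $\omega(S)t(S)$. Any sufficiently small $\varepsilon>0$ that is not a root gives the required family. ∎

## 6 A Complete Algorithm for Finite Identification

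Algorithm 1 assembles the preceding sections.

---

**Algorithm 1** FID$(X,Y,\mathcal G,\mathbb D)$

1. Compute $S$ and its c-components $C_1,\dots,C_r$.
2. For each study, compute its pieces and their hulls. Keep the tiles, with their formulae from Lemma 2.
3. Solve $\mathbf M\lambda=\mathbf 1$ over the rationals.
4. If there is a solution, **accept** and return $\Phi$ from (5). Otherwise return **FAIL**.

---

**Theorem 3** (Soundness and Completeness). *For every diagram, query and collection of studies, the following are equivalent.*

*(a) FID accepts.*

*(b) The effect is finitely identifiable.*

*(c) The effect is constant along every continuous family of models with fixed finite domains and the same positive data.*

*FID runs in time polynomial in $n$ and $m$. When it accepts, at most $r$ of the studies are needed.*

*Proof.* Since $\mathbf M$ is rational, (4) has a real solution exactly when it has a rational one. Theorem 1 gives (a)⇒(b). A continuous function on an interval with finitely many values is constant, so (b)⇒(c). Theorem 2 gives (c)⇒(a).

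Each study has at most $r\le n$ pieces. Each hull takes $O(n)$ graph searches, so $\mathbf M$ is built in time $O(mn^4)$. It has $r$ rows and at most $mr$ columns, and exact Gaussian elimination takes polynomial time. With shared subexpressions and symbolic sums, the returned formula has polynomial size. A basic solution has at most $r$ nonzero entries. ∎

**Theorem 4.** *FID accepts every identifiable effect. In particular, it accepts every instance solved by GID-PO, mID, do-search, or ID-ME without invertibility assumptions. It also accepts instances on which all of these fail.*

*Proof.* An identifiable effect is finitely identifiable, so Theorem 3 applies. The listed methods are sound for identifiability. FID accepts example (1), which is not identifiable by Proposition 1. ∎

When tiles do not cross, the test also decides uniqueness.

**Corollary 1.** *Suppose any two tiles are disjoint or nested. Then the effect is identifiable if and only if the tiles cover $S$. The hypothesis holds, for arbitrary interventions, if the sets $H_i$ form a chain under inclusion, or if each $W_i$ is closed under ancestors in $\mathcal G[\mathbf V\setminus Z_i]$.*

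*Proof.* If the tiles do not cover $S$, then $\mathbf M$ has a zero row and Theorem 2 applies. If they do, the maximal tiles partition $S$. By Lemma 1, (2) is then a sum of products of their factors, which Lemma 2 identifies.

Nested sets $H_i$ give nested sets of links, so their components are disjoint or nested. In the ancestral case, suppose a piece contained a vertex of $H_i$, and follow a directed path in $S$ from it to $Y$. Inductively, each successive vertex is in the piece, hence outside $Z_i$, and hence in $H_i$ by ancestrality. The path would end in $Y\cap H_i$, which is impossible. So every piece avoids $H_i$ and is a single $C_\ell$. ∎

The fully recorded and ancestral cases recover the completeness results of [6, 12] and [9].

**Conditional Inputs.** Suppose the input also contains conditionals $P_z(W|W')$ of positive distributions. First turn conditions into interventions wherever Rule 2 of do-calculus permits. Then, whenever FID accepts $P_z(W')$ from the current studies, replace the conditional by the study $P_z(W,W')$. This takes polynomially many calls.

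By induction, each new study has finitely many possible values given the original data, so acceptance remains sound. If every conditional is eventually replaced, the final studies determine the original input, and FAIL is also conclusive. If some conditional remains unused, we make no completeness claim.

**Rank Assumptions.** Unconditional distributions that ID-ME derives by inverting matrices can be added as studies. Acceptance is then sound among the positive models that satisfy the assumed ranks.

For the basic measurement model of [8], completeness also survives. Suppose each proxy $W\notin X\cup Y$ is never intervened on, its only edge is $U_W\to W$, and $\mathbf P(W|U_W)$ is given and has full column rank. Delete the proxies. Let each study that recorded $W$ record $U_W$ instead, unless it intervenes on $U_W$. The old and new studies determine each other through the given matrices and their left inverses. The models of Theorem 2 extend by making each $W$ a fixed, invertible noisy copy of $U_W$. Hence FID on the reduced problem is sound and complete, for any number of such proxies.

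## 7 Conclusion

For arbitrary marginal observational and experimental studies, one linear equation separates the effects that always have finitely many possible values from those that can vary over an interval (Theorem 3). Its solutions extend factorization and the intermediary criterion (Theorem 1), and its unsolvability yields explicit counterexamples (Theorem 2). An exponential search over latent projections is therefore unnecessary for this question.

The polynomial bound concerns the decision and the symbolic formula. Computing the critical values of $\Phi$ can be expensive, and some of them may not be attained by any model. We do not decide in general when the finite set is a singleton, and we do not obtain completeness for unrestricted conditional inputs or rank assumptions.
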